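\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\title{The Asymptotic Cost of mFDR Control in a Database with Unknown Dependence: Lower Bounds and Optimal Procedures for Neyman--Pearson Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quality preserving database serves an infinite stream of tests at a guaranteed power, buying samples as it goes. Aharoni and Rosset (2014) showed that controlling mFDR through rewards for discoveries can make such a database almost free to use, under an assumption close to independence between the tests. We determine how much of this saving survives when the samples are independent but the tested variables may be arbitrarily dependent.

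We treat a fixed sequence of tests of a law $P_0$, with power required at a law $P_1$. Let $K$ be the mean of the log-likelihood ratio under $P_1$ and $D$ its essential supremum. Suppose the variables happen to be independent, with about $m^\theta$ randomly placed effects among the first $m$. Then the optimal size of a database that must be valid under every dependence is, to first order, $\max\{(1-\theta)/K,\ \theta/D\}\log m$. Thus, for finite $D$, discoveries beyond a critical frequency raise the cost. When a positive fraction of the hypotheses are false, rules of the Alpha Investing type with levels bounded away from one need $(\log m)/K$ samples, as many as Alpha Spending. For $z$-tests in which every mean is $0$ or $\delta$, the optimal size in that case is only $\sqrt{(\log m)/2}/\delta$.
\end{abstract}

\section{Introduction}

When a research community tests many hypotheses on one database, it must add samples or lose either power or control of false discovery. Let $R(m)$ be the number of rejections among the first $m$ tests and $V(m)$ the number of false ones. Alpha Spending keeps $E(V(m))$ bounded by using summable levels. Alpha Investing~\cite{fs} earns a reward at each rejection and controls the weaker measure
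\[
mFDR_\eta(m)=\frac{E(V(m))}{E(R(m))+\eta}.
\]

The Quality Preserving Database (QPD) of~\cite{anr} guarantees each user the power she requests and charges her a bounded number of new samples. Aharoni and Rosset~\cite{ar} combined it with their Generalized Alpha Investing, and found in simulations that the charges fall almost to zero. Their guarantee requires each test to keep its level conditionally on the earlier decisions (Assumption~2.2 of the arXiv version). They single this out as the main drawback of the method. It is a serious one for a database, where all tests are computed on the same individuals.

Later work weakens the assumption in two directions. Zrnic, Ramdas and Jordan~\cite{zrj} control mFDR when dependence is confined to known sets of tests. Other procedures control the False Discovery Rate, $E(V/\max(R,1))$, under arbitrary dependence~\cite{by,jm,xr,xfr}. This does not give mFDR control, which is sensitive to rare events with many false discoveries. For mFDR under arbitrary dependence we know of no earlier procedure whose sample cost improves on Alpha Spending. The Everlasting Database~\cite{wfrs} addresses a different difficulty, adaptively chosen queries, and charges $O(\log m)$ for $m$ non-adaptive ones.

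We ask what a QPD must pay to dispense with the assumption. Its manager has to control mFDR and deliver power under every dependence. We measure its cost in the favorable case of independent variables, with about $m^\theta$ effects among the first $m$. Every request tests a law $P_0$ and asks for power at a law $P_1$. Put
\[
\ell=\log\frac{dP_1}{dP_0},\qquad K=E_{P_1}(\ell),\qquad D=\operatorname{ess\,sup}\ell .
\]
These are the Kullback--Leibler divergence and the R\'enyi divergence of order infinity~\cite{veh}. Alpha Spending needs about $(\log m)/K$ samples. Our main result, Theorems~\ref{thm_lower} and~\ref{thm_opt}, is that the optimal coefficient of $\log m$ is
\begin{equation}
\kappa(\theta)=\max\left\{\frac{1-\theta}{K},\ \frac{\theta}{D}\right\}.
\label{eq_kappa}
\end{equation}

The first term must be paid even when independence is known. The second is the price of unknown dependence. It arises because, with probability $e^{-D}$, one individual can mislead all the tests at once. The cost therefore falls with $\theta$ only until $\theta=D/(K+D)$, and then rises. If the likelihood ratio is unbounded, unknown dependence does not change the coefficient at all.

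Generalized Alpha Investing cannot attain~(\ref{eq_kappa}) for $\theta>1/2$. Consider a valid rule that consults only past decisions and runs likelihood ratio tests at levels bounded away from one. We show that it holds at least about $(\log R(m))/K$ samples on every path. For $\theta=1$ its rewards save nothing to first order. The gap can be large: in testing a frequency of $0.5$ against $0.55$, $1/K\approx200$ while $1/D\approx10.5$. We approach~(\ref{eq_kappa}) by a new procedure, Alpha Spending with Inspected Rewards, which examines its own discoveries jointly on a few fresh samples.

For $z$-tests with $\theta=1$ the coefficient~(\ref{eq_kappa}) vanishes. When all means are $0$ or $\delta$, as in the $z$-test simulations of~\cite{ar}, we show that the optimal size is $\sqrt{(\log m)/2}/\delta$ to first order.

Several ingredients are borrowed. The bound $(1-\theta)/K$ is the Chernoff--Stein change of measure~\cite{ct}. Levels proportional to the number of discoveries come from the LOND rule~\cite{jm}. Concentrating errors on a rare event is the usual way to build extremal dependence~\cite{gr}. Checking answers on held-out data, and buying data when the check fails, appears in~\cite{wfrs}. Our sampling model is also used in~\cite{dh}, for family-wise error control.

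Section~\ref{sec_model} sets up the model and Section~\ref{sec_lower} proves the lower bounds. Section~\ref{sec_proc} defines and analyzes the new procedure. Section~\ref{sec_z} treats $z$-tests. Two technical lemmas are proved in the appendix.

\section{Databases with Unknown Dependence}
\label{sec_model}

\subsection{Notation and Assumptions}

Fix $\alpha,\beta\in(0,1)$ and $\eta>0$. Let $P_0\ne P_1$ be mutually absolutely continuous laws on $\mathbb R$, with $\ell$ integrable under both. Then $\ell$ is not constant and $0<K<D\le\infty$. We read $1/\infty$ as $0$.

A \emph{population} is a law $Q$ of a sequence $X=(X_1,X_2,\ldots)$. A \emph{sample} is one such sequence, and samples are drawn independently from $Q$. The $j$th request tests $H_j:X_j\sim P_0$. We call $j$ an \emph{effect} if $X_j\sim P_1$, and write $k_m$ for the number of effects among $1,\ldots,m$. A population is \emph{two-point} if every marginal is $P_0$ or $P_1$. No restriction is placed on the dependence between coordinates.

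A \emph{manager} decides the hypotheses in order and may buy samples at any time. Its actions may depend on all samples bought so far and on private randomness. We write $R_j$ for the indicator that $H_j$ is rejected and $n_j$ for the number of samples held at that decision.

\begin{definition}
A manager is \emph{valid} on a class of populations if, for every population in the class, $P(R_j=1)\ge1-\beta$ for every effect $j$, and $mFDR_\eta(m)\le\alpha$ for every $m$. It is \emph{stable} if the cost $n_j-n_{j-1}$ is bounded by a constant and is set before any value of $X_j$ is read.
\end{definition}

These are the QPD requirements for a single type of request, where fairness is vacuous. Our lower bounds do not assume stability, and our procedures have it. On a two-point population $R(m)\le V(m)+k_m$, so validity implies
\begin{equation}
E(V(m))\le\frac{\alpha(k_m+\eta)}{1-\alpha}.
\label{eq_V}
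\end{equation}

The next definition describes the populations on which cost is measured.

\begin{definition}
Let $\theta\in(0,1]$. A population is \emph{$\theta$-regular} if it is two-point, has independent coordinates, and satisfies $k_m=m^{\theta+o(1)}$. For $\pi\in(0,1)$, the \emph{reference stream} $\mathcal B(\theta,\pi)$ is the random two-point population with independent coordinates in which each $j$ is independently an effect with probability $\pi_j=\pi j^{\theta-1}$.
\end{definition}

In the reference stream $k_m\sim\pi m^\theta/\theta$ almost surely, so it is almost surely $\theta$-regular. The case $\theta=1$ is the usual two-group model.

\subsection{Alpha Spending}

Our procedures choose sample sizes from the data, so we need level and power bounds that hold for all sizes together. We let the manager label each sample \emph{ordinary} or \emph{inspection} before buying it. We may then regard the two kinds as two independent i.i.d.\ sequences.

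Fix $0<K'<K''<K$ and a constant $c_*$. For integers $a,b\ge0$, \emph{test $(a,b)$} sums $\ell(X_j)$ over the first $a$ inspection samples and the first $b$ ordinary samples. It rejects $H_j$ if the sum is at least $K''(a+b)-c_*$.

\begin{lemma}
There are constants $c_*$ and $C_0$ such that, in every population:
\begin{enumerate}
\item[(i)] if $j$ is an effect, then with probability at least $1-\beta$ all tests $(a,b)$ reject $H_j$;
\item[(ii)] if $H_j$ is true, then for each $t\ge0$ the probability that some test with $a+b\ge t$ rejects it is at most $C_0e^{-K't}$.
\end{enumerate}
\label{lem_tests}
\end{lemma}

\begin{proof}
Under $P_1$, a random walk with increments $\ell-K''$ has positive drift, so its infimum is almost surely finite. Applying this to both sequences gives (i) for large $c_*$. Under $P_0$ we have $E(e^\ell)=1$. By Markov's inequality, the probability in (ii) is at most $\sum_{u\ge t}(u+1)e^{c_*-K''u}\le C_0e^{-K't}$.
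\end{proof}

Fix $\eps\in(0,1)$. For a \emph{credit} $x\in[0,\log j]$ define
\begin{equation}
t(j,x)=t_0+\left\lceil\frac{(1+\eps)\log j-x}{K'}\right\rceil,
\qquad
\gamma_j=C_0e^{-K't_0}j^{-1-\eps},
\label{eq_depth}
\end{equation}
where the integer $t_0\ge1$ is large enough that $\sum_j\gamma_j\le\alpha\eta$. At $t=t(j,x)$ the bound in (ii) is at most $e^x\gamma_j$.

Always using test $(0,t(j,0))$ is a form of Alpha Spending. It is stable and valid on all populations, and its coefficient $(1+\eps)/K'$ can be made arbitrarily close to $1/K$.

\section{Lower Bounds}
\label{sec_lower}

\subsection{Rules That Depend on the Rejection History}

In the QPDs of~\cite{ar}, the level and the cost of a request are determined by the earlier decisions. We abstract this property as follows.

\begin{definition}
A manager is \emph{history-based} if it rejects $H_j$ exactly when the sum of $\ell(X_j)$ over its $n_j$ samples is at least a critical value, and both $n_j$ and this value are functions of $R_1,\ldots,R_{j-1}$. For every history, the test so specified must have power at least $1-\beta$ and level at most a fixed $\bar\alpha<1$.
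\end{definition}

The condition on the level is automatic if each test is run at exactly the requested power.

\begin{theorem}
Let a history-based manager be valid on two-point populations. For every $\zeta>0$ there is a constant $C$ such that, for every $m$ and every rejection history,
\[
R(m)\le Ce^{(K+\zeta)n_m}.
\]
\label{thm_history}
\end{theorem}

\begin{proof}
Consider all tests of sample size $t$ that the manager uses, over all histories. Let $U_t$ be the intersection of their rejection regions and $W_t$ the intersection of their acceptance regions. Each family consists of nested half-lines for the sum of $\ell$. Hence $P_1(U_t)\ge1-\beta$ and $P_0(W_t)\ge1-\bar\alpha$. By Lemma~\ref{lem_walk}, there is $c>0$ such that for all $n$,
\[
P_0\Big(\bigcap_{t\le n}U_t\Big)\ge ce^{-(K+\zeta/2)n},
\qquad
P_0\Big(\bigcap_{t\le n}W_t\Big)\ge ce^{-\zeta n/2}.
\]

Fix a history $\omega\in\{0,1\}^m$ with $r$ rejections and final size $n$. Let $Z,Z'$ be independent with law $P_0$. Put $X_j=Z$ if $j\le m$ and $\omega_j=1$, and $X_j=Z'$ otherwise. All hypotheses are true in this population.

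Suppose the sampled values of $Z$ lie in $U_t$, and those of $Z'$ in $W_t$, for all $t\le n$. By induction on $j$, the manager then produces the history $\omega$. Thus $E(V(m))\ge rc^2e^{-(K+\zeta)n}$, and~(\ref{eq_V}) with $k_m=0$ completes the proof.
\end{proof}

On a $\theta$-regular population, each effect is rejected with conditional probability at least $1-\beta$ given the history. So $R(m)\ge m^{\theta-o(1)}$ almost surely, and the theorem gives $\liminf n_m/\log m\ge\theta/K$. This exceeds $\kappa(\theta)$ when $\theta>1/2$.

\subsection{Arbitrary Managers}

A manager that looks at the data would notice the duplicated variables in the last proof. We next build a null population that, on a rare event, reproduces the whole database of an independent one.

\begin{lemma}
Let a manager be valid on two-point populations, and let $Q$ be a two-point population with $k_m\ge1$. For all $n$ and all $x\in(0,\infty)$,
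\begin{equation}
P_Q(n_m\le n)\le\beta+nk_mP_1(\ell>x)+\frac{\alpha\eta}{1-\alpha}\cdot\frac{e^{nx}}{k_m}.
\label{eq_mimic}
\end{equation}
\label{lem_mimic}
\end{lemma}

\begin{proof}
Let $S$ be the set of effects among $1,\ldots,m$. Let $G$ be the set of samples with $\ell(X_j)\le x$ for all $j\in S$. Put $\nu=e^{-x}Q(\,\cdot\cap G)$, a measure of total mass $v<1$, with marginals $\nu_j$.

Let $T_j=P_0$ for $j\in S$, and let $T_j$ be the $j$th marginal of $Q$ otherwise. Then $\nu_j\le T_j$ for all $j$. For $j\notin S$ this is immediate. For $j\in S$ it holds because $e^{-x}\,dP_1\le dP_0$ on $\{\ell\le x\}$. Therefore
\[
Q^*=\nu+(1-v)\bigotimes_j\frac{T_j-\nu_j}{1-v}
\]
is a probability law with marginals $T_j$. It is a two-point population in which $H_1,\ldots,H_m$ are all true.

The variable $Y=R(m)\mathbf 1\{n_m\le n\}$ is a function of the first $n$ samples and the private randomness. Let $G_n$ be the event that these $n$ samples all lie in $G$. Since $(Q^*)^{\otimes n}\ge\nu^{\otimes n}$,
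\begin{align*}
E_{Q^*}(V(m))\ \ge\ E_{Q^*}(Y)
&\ge e^{-nx}\sum_{j\in S}P_Q(R_j=1,\ n_m\le n,\ G_n)\\
&\ge e^{-nx}k_m\big[P_Q(n_m\le n)-\beta-nk_mP_1(\ell>x)\big].
\end{align*}
By~(\ref{eq_V}), the left side is at most $\alpha\eta/(1-\alpha)$.
\end{proof}

\begin{theorem}
Let a manager be valid on two-point populations. On the reference stream $\mathcal B(\theta,\pi)$, for every $0<c<\kappa(\theta)$,
\[
\limsup_{m\to\infty}P(n_m\le c\log m)\le\beta .
\]
\label{thm_lower}
\end{theorem}

\begin{proof}
Put $n=\lfloor c\log m\rfloor$. Suppose first that $c<\theta/D$, so that $D$ is finite. Condition on the population and apply~(\ref{eq_mimic}) with $x=D$. The middle term is zero, and $e^{nD}/k_m\to0$ almost surely. Bounded convergence gives the claim.

Now suppose that $c<(1-\theta)/K$, and that $P(n_m\le n)\ge\beta+\zeta$ along a subsequence, with $\zeta>0$. Let $I$ be the set of integers in $(m/2,m]$ and $N$ the number of effects in $I$. Put
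\[
y_j=P(R_j=1,\ n_j\le n\mid j\text{ is an effect}).
\]
Since $\operatorname{Var}(N)\le E(N)\to\infty$, we have $N/E(N)\to1$ in $L^1$. The power guarantee then gives
\[
\sum_{j\in I}\pi_jy_j\ge E(N\mathbf 1\{n_m\le n\})-\beta E(N)\ge(\zeta-o(1))E(N).
\]
The $\pi_j$ with $j\in I$ differ by at most a factor of two, so $\sum_{j\in I}y_j\ge(\zeta/4-o(1))m$.

Choose $\tau>0$ with $c(K+\tau)<1-\theta$. By the weak law, a sum of $n$ copies of $\ell$ under $P_1$ exceeds $n(K+\tau)$ with probability $o(1)$. Changing the law of coordinate $j$ in the first $n$ samples therefore gives, uniformly in $j$,
\[
P(R_j=1\mid H_j\text{ true})\ge e^{-n(K+\tau)}(y_j-o(1)).
\]
Hence $E(V(m))\ge(1-\pi)(\zeta/4-o(1))\,m^{1-c(K+\tau)}$. Averaging~(\ref{eq_V}) over the population gives $E(V(m))=O(m^\theta)$, a contradiction.
\end{proof}

The term $\beta$ is unavoidable. A manager designed for power close to one can discard the entire stream with probability close to $\beta$ and still meet the power requirement.

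\section{Alpha Spending with Inspected Rewards}
\label{sec_proc}

\subsection{Definition}

After $r$ discoveries we would like to use credit $\log r$, which multiplies the level by $r$. To justify this we hold $s$ fresh samples aside and check on them that the discoveries look like independent effects. A group of discoveries containing many true nulls passes the check with probability about $e^{-Ds}$ at most. So $s$ samples can vouch for growth of $R$ by a factor of about $e^{Ds}$. After that they are released for use in the tests. This reuse is why~(\ref{eq_kappa}) is a maximum rather than a sum.

Fix finite $D',D''$ with $0<D'<D''<D$, and put
\[
B=\{\ell>D''\},\qquad p_0=P_0(B),\qquad p_1=P_1(B).
\]
Then $0<p_0\le e^{-D''}p_1$ and $p_1<1$. Given $s$ samples, the \emph{pattern} of coordinate $j$ is the vector in $\{0,1\}^s$ recording which of them have $X_j\in B$. Let $\mu$ be the law of $s$ independent Bernoulli$(p_1)$ variables.

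A finite nonempty set $J$ of coordinates \emph{passes inspection} if, for every $z\in\{0,1\}^s$, at most $2\mu(z)|J|$ of its members have pattern $z$. We call $J$ \emph{contaminated} if at least $\alpha|J|/2$ of its members are true nulls.

Let $h=\lceil12/\alpha\rceil$. By Lemma~\ref{lem_inspect} we can fix $s$ so large that, with $A=\lceil e^{D's}\rceil\ge2$,
\begin{equation}
P(J\text{ passes})\le\frac1{hA}
\quad\text{for every population and every fixed contaminated }J.
\label{eq_pass}
\end{equation}
Let $r_1$ be a positive multiple of $h$ such that $\log r\le r/h$ for all $r\ge r_1$, and put $r_i=r_1A^{i-1}$.

\begin{definition}
\emph{Alpha Spending with Inspected Rewards} runs in stages. Stage $0$ ends with discovery number $r_1$, and stage $i\ge1$ ends with discovery number $r_{i+1}$. The procedure keeps a credit $x$ and a number $a$ of released inspection samples. Request $j$ is decided by test $(a,b)$ with
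\[
b=\max\{0,\ t(j,x)-a\},
\]
and ordinary samples are bought when this test needs them. In stage $0$, $a=x=0$. Stage $i\ge1$ proceeds as follows.
\begin{enumerate}
\item Set $a=(i-1)s$ and $x=\log r_i$. Buy inspection samples $a+1,\ldots,a+s$, which form the \emph{reserve}.
\item Divide the discoveries of the stage, in order, into \emph{batches} of size $r_i/h$. Inspect each batch on the reserve as soon as it is complete.
\item If a batch fails, form no further batches in this stage. Before each of its remaining requests, replace $x$ by $\max\{0,x-1\}$.
\end{enumerate}
\end{definition}

The credit is withdrawn gradually in step~3 so that no single user pays for a failed inspection.

\subsection{Control of mFDR}

\begin{theorem}
Alpha Spending with Inspected Rewards is stable and valid on all populations, including those whose false nulls have arbitrary marginals. On every path $n_m=O(\log m)$.
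\label{thm_valid}
\end{theorem}

\begin{proof}
Power follows from Lemma~\ref{lem_tests}(i), whichever test is selected.

Between consecutive requests $a$ does not decrease and $x$ decreases by at most one. So $b$ increases by at most $1+(1+2\log2)/K'$. A new stage costs $s$ further samples. These amounts depend only on earlier requests, which proves stability. Also $n_m\le t(m,0)+s(1+\log m/\log A)$.

To bound $E(V(m))$, divide the false discoveries made by time $m$ into four classes.

\emph{(1) Those made with credit zero.} By Lemma~\ref{lem_tests}(ii), their expected number is at most $\sum_j\gamma_j\le\alpha\eta$.

\emph{(2) Those in uncontaminated batches that passed.} There are at most $\alpha R(m)/2$ of these.

\emph{(3) Those in a failed or incomplete batch, or made with positive credit after a failure.} Stage $i$ has at most one such batch, and at most $\log r_i$ requests with positive credit after a failure. It contributes at most $(2r_i/h)\mathbf 1\{R(m)\ge r_i\}$.

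\emph{(4) Those in contaminated batches that passed.} Let $\mathcal G_i$ be the $\sigma$-field generated by all ordinary samples and the first $(i-1)s$ inspection samples. The run up to discovery number $r_i$ is $\mathcal G_i$-measurable, and hence so is the event $\{R(m)\ge r_i\}$.

Define the \emph{potential batches} of stage $i$ as the complete batches that would be formed if every inspection in that stage passed. They are $\mathcal G_i$-measurable, because the tests of the stage do not use the reserve. Their total size is at most $Ar_i$, and every batch actually inspected is one of them. The reserve is independent of $\mathcal G_i$, so~(\ref{eq_pass}) applies conditionally to each contaminated potential batch. The expected contribution of stage $i$ is thus at most $(r_i/h)P(R(m)\ge r_i)$.

Since $A\ge2$, we have $\sum_ir_i\mathbf 1\{R(m)\ge r_i\}\le2R(m)$. Adding the four classes gives
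\[
E(V(m))\le\alpha\eta+\Big(\frac\alpha2+\frac6h\Big)E(R(m))\le\alpha\big(E(R(m))+\eta\big).\qedhere
\]
\end{proof}

The only facts used about a true null are $E(e^{\ell(X_j)})\le1$ and $P(X_j\in B)\le p_0$. So the theorem also covers composite nulls under which $\ell$ is stochastically no larger than under $P_0$, such as one-sided nulls in families with monotone likelihood ratio.

\subsection{Optimality}

\begin{theorem}
For every $\zeta>0$ the parameters of the procedure can be chosen so that, for every $\theta\in(0,1]$ and every $\theta$-regular population,
\[
\limsup_{m\to\infty}\frac{n_m}{\log m}\le\kappa(\theta)+\zeta\qquad\text{almost surely.}
\]
\label{thm_opt}
\end{theorem}

\begin{proof}
We first show that $R(m)=m^{\theta+o(1)}$ almost surely. The events in Lemma~\ref{lem_tests}(i) are independent across effects, so $R(m)\ge(1-\beta-o(1))k_m$. In the other direction, (\ref{eq_V}), Markov's inequality and the Borel--Cantelli lemma give $V(2^u)\le u^2(k_{2^u}+1)$ for all large integers $u$. The claim follows by monotonicity. In particular, every stage ends.

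Next we show that only finitely many inspections fail. A true null $j$ in a potential batch of stage $i$ has $j>r_i$, and is rejected by a test with $a+b\ge t(j,\log r_i)$. The expected number of such nulls is at most
\[
\sum_{j>r_i}r_i\gamma_j=O(r_i^{1-\eps}).
\]
Let $\mu_*=\min_z\mu(z)>0$. Except with probability $O(r_i^{-\eps})$, there are at most $\mu_*r_i/(2h)$ of them.

Given $\mathcal G_i$, the effects in a potential batch have independent patterns with law $\mu$. By Hoeffding's inequality, the probability that more than $\frac32\mu(z)r_i/h$ of them have pattern $z$ is exponentially small in $r_i$. There are at most $hA$ batches and $2^s$ patterns. When none of these exceptional events occurs, every batch of the stage passes. Their probabilities are summable in $i$, so the Borel--Cantelli lemma applies.

Put $d=(\log A)/s\ge D'$. By the two preceding steps, the values used at request $j$ satisfy, almost surely,
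\[
\frac{x_j}{\log j}\to\theta,\qquad
\frac{a_j}{\log j}\to\frac\theta d,\qquad
\frac{b_j}{\log j}\to\max\Big\{0,\ \frac{1+\eps-\theta}{K'}-\frac\theta d\Big\}.
\]
After stage $0$ we have $n_m=a_m+s+\max_{j\le m}b_j$. Hence
\[
\frac{n_m}{\log m}\to\max\Big\{\frac{1+\eps-\theta}{K'},\ \frac\theta d\Big\}.
\]
Choose $\eps$, $K'$ and $D'$ so that $(1+\eps)/K'\le1/K+\zeta$ and $1/D'\le1/D+\zeta$. The limit is then at most $\kappa(\theta)+\zeta$ for all $\theta$.
\end{proof}

Together with Theorem~\ref{thm_lower}, this identifies~(\ref{eq_kappa}) as the optimal coefficient. The procedure does not need to know $\theta$. The coefficient is the same whether validity is demanded on all populations or only on two-point ones.

\section{$z$-Tests with a Positive Fraction of Effects}
\label{sec_z}

Let $P_0=N(0,1)$ and $P_1=N(\delta,1)$ with $\delta>0$. Then $\ell(y)=\delta y-\delta^2/2$, $K=\delta^2/2$ and $D=\infty$. For $\theta=1$, a history-based manager needs $(2-o(1))\delta^{-2}\log m$ samples, while $\kappa(1)=0$. The correct order comes from replacing $D$ by the largest value of $\ell$ seen in one sample, which is about $\delta\sqrt{2\log m}$.

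\begin{theorem}
Consider these $z$-tests on the reference stream $\mathcal B(1,\pi)$.
\begin{enumerate}
\item[(a)] If $0<c<1/(\delta\sqrt2)$, every manager valid on two-point populations has $\limsup_mP(n_m\le c\sqrt{\log m})\le\beta$.
\item[(b)] If $c>1/(\delta\sqrt2)$, there is a stable manager, valid on two-point populations and not depending on $\pi$, such that almost surely $n_m\le c\sqrt{\log m}$ for all large $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\eps>0$ with $c\delta\sqrt{2(1+\eps)}<1$. Condition on the population and apply~(\ref{eq_mimic}) with
\[
n=\lfloor c\sqrt{\log m}\rfloor,\qquad x=\delta^2/2+\delta\sqrt{2(1+\eps)\log m}.
\]
Then $P_1(\ell>x)\le m^{-1-\eps}$, and $k_m\sim\pi m$ almost surely. The last two terms of~(\ref{eq_mimic}) tend to zero, and bounded convergence finishes the proof.

(b) Choose $\eps\in(0,1)$ with $(1+2\eps)/(\delta\sqrt{2(1-\eps)})<c$. For $M$ a power of two, put
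\[
L=\log M,\quad u=\sqrt{2(1-\eps)L},\quad B_M=(\delta+u,\infty),\quad q=P_1(B_M),\quad w=e^{-\delta u},\quad
s_M=\Big\lceil\frac{(1+2\eps)L}{\delta u}\Big\rceil.
\]
Then $q=M^{-1+\eps+o(1)}$ and $P_0(B_M)\le wq$. Say that $M$ \emph{passes} if each of the first $s_M$ samples has at least $Mq/L$ coordinates $j\le M/2$ with $X_j\in B_M$.

The manager uses only ordinary samples. Let $M_0$ be a large power of two. For $M\ge M_0$, the requests in $(M,2M]$ are decided by test $(0,s_M)$ if $M$ passes, and by test $(0,\lceil2L/K'\rceil)$ otherwise. The first $M_0$ requests use a fixed initial database, large enough that they produce at most $\alpha\eta/2$ false discoveries in expectation.

The $O(L)$ samples needed to check $M$, and then to serve $(M,2M]$, are bought one per request during $(M/2,M]$. This is possible for large $M_0$, so the manager is stable. Power follows from Lemma~\ref{lem_tests}(i).

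Fix a two-point population and write $k=k_{M/2}$. In one sample, the expected number of coordinates $j\le M/2$ in $B_M$ is at most $(Mw+k)q$. By Markov's inequality and independence of the samples,
\[
P(M\text{ passes})\le\big(L(w+k/M)\big)^{s_M}.
\]
By Lemma~\ref{lem_tests}(ii), the expected number of false discoveries in $(M,2M]$ is at most
\[
C_0/M+M\min\big\{P(M\text{ passes}),\ C_0e^{-K's_M}\big\}.
\]
For large $M$ we bound the second term in three cases.
\begin{itemize}
\item If $k/M\le w$, it is at most $M(2Lw)^{s_M}\le M^{-\eps}$, because $w^{s_M}\le M^{-1-2\eps}$ and $s_M\log(2L)=o(L)$.
\item If $w<k/M\le1/(4L)$, it is at most $M(2Lk/M)^{s_M}\le4L2^{-s_M}k$.
\item If $k/M>1/(4L)$, it is at most $4LC_0e^{-K's_M}k$.
\end{itemize}
So the expected number is at most $\xi_M(k+1)$, where
\[
\xi_M=C_0/M+M^{-\eps}+4L\big(2^{-s_M}+C_0e^{-K's_M}\big).
\]
Since $s_M$ is of order $\sqrt L$, the $\xi_M$ are summable over powers of two. Take $M_0$ so large that $\sum_{M\ge M_0}\xi_M\le\min\{\alpha(1-\beta),\alpha\eta/2\}$. Then
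\[
E(V(m))\le\alpha\eta+\alpha(1-\beta)k_m\le\alpha\big(\eta+E(R(m))\big),
\]
where the last step uses the power guarantee. This proves validity.

On the reference stream, almost surely $k\ge\pi M/4$ for all large $M$. Given the population, the count in each sample then dominates a binomial variable with mean at least $\pi Mq/4=M^{\eps+o(1)}$. The threshold $Mq/L$ is eventually below half this mean. By Chernoff's bound and the Borel--Cantelli lemma, all large $M$ pass. Hence $n_m\le s_M$ for $m\in(M/2,M]$ once $M$ is large, and the choice of $\eps$ gives the claim.
\end{proof}

\section{Conclusions}

Without the dependence assumption of~\cite{ar}, discoveries can still pay for part of a database, and~(\ref{eq_kappa}) gives the extent to which they can. When effects are frequent, obtaining any first-order saving requires the manager to use more than the record of its likelihood ratio decisions. When the likelihood ratio is bounded, no valid manager can bring the coefficient of $\log m$ below $1/(K+D)$ on any reference stream, apart from an event of asymptotic probability at most $\beta$.

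The results concern one type of request and a sequence of hypotheses fixed in advance. They are first-order asymptotics, and the constants $s$ and $A$ of Section~\ref{sec_proc} are far too large for practical use. The term $\theta/D$ comes from rare events with many false discoveries, so it is a statement about mFDR and we do not claim it for the False Discovery Rate. We have not determined the optimal size for $z$-tests with $\theta=1$ when false nulls may have arbitrary marginals. Our results place it at order at least $\sqrt{\log m}$ and below any positive multiple of $\log m$.

\section{Appendix}

\subsection{Technical Results and Proofs}

We use Harris's inequality: events that are all increasing in finitely many independent real random variables have an intersection whose probability is at least the product of their probabilities~\cite{epw}.

\begin{lemma}
Let $P\in\{P_0,P_1\}$, and let $\Sigma_t$ be the sum of $\ell$ over the first $t$ terms of an i.i.d.\ sequence. Let $E_t=\{\Sigma_t\in I_t\}$, where the $I_t$ are all upper half-lines or all lower half-lines, the whole line being allowed. Suppose $P(E_t)\ge c_0>0$ for all $t$. Then for every $\zeta>0$ there is $c>0$ such that, for all $n$,
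\[
P_0\Big(\bigcap_{t\le n}E_t\Big)\ge c\,e^{-n(\KL(P\|P_0)+\zeta)}.
\]
\label{lem_walk}
\end{lemma}

\begin{proof}
We treat upper half-lines; the other case follows by reversing inequalities. Let $\lambda=E_P(\ell)$, and for $\tau\in(0,1)$ put
\[
P'=(1-\tau)P+\tau P(\,\cdot\mid\ell>\lambda).
\]
This is well defined because $\ell$ is not constant. Under $P'$ the variable $\ell$ is stochastically larger than under $P$, and it has a finite mean $\lambda'>\lambda$. The conditional law has finite divergence from $P_0$. By convexity we can therefore fix $\tau$ with $\KL(P'\|P_0)\le\KL(P\|P_0)+\zeta/2$.

The weak law under $P$ and the bound $P(E_t)\ge c_0$ show that $I_t\supseteq[t(\lambda+\lambda')/2,\infty)$ for large $t$. By the strong law under $P'$, there is $t_1$ with $P'(\bigcap_{t>t_1}E_t)\ge1/2$. Also $P'(E_t)\ge c_0$ for every $t$. Harris's inequality gives $P'(\bigcap_{t\le n}E_t)\ge c_0^{t_1}/2$ for all $n$.

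With $P'$-probability $1-o(1)$, the log-likelihood ratio of $n$ observations, for $P'$ against $P_0$, is at most $n(\KL(P\|P_0)+\zeta)$. Changing measure on this event proves the bound for large $n$. The left side is nonincreasing in $n$, so decreasing $c$ covers the remaining $n$.
\end{proof}

\begin{lemma}
In the notation of Section~\ref{sec_proc}, a fixed contaminated set passes inspection on $s$ samples with probability $o(e^{-D's})$ as $s\to\infty$, uniformly over sets and populations.
\label{lem_inspect}
\end{lemma}

\begin{proof}
Choose $p<p_1$ with $\log(p/p_0)>D'$. Let $J$ be contaminated and let $J_0$ be its set of true nulls. Let $\nu$ be the empirical law of the patterns in $J_0$, and let $f_i$ be the fraction of $j\in J_0$ for which sample $i$ has $X_j\in B$. The $i$th marginal of $\nu$ is Bernoulli$(f_i)$.

If $J$ passes, then $\nu\le(4/\alpha)\mu$. Since $\mu$ is a product measure, subadditivity of entropy and Pinsker's inequality~\cite{ct} give
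\[
\log\frac4\alpha\ \ge\ \KL(\nu\|\mu)\ \ge\ \sum_{i=1}^s\KL\big(\mathrm{Ber}(f_i)\,\|\,\mathrm{Ber}(p_1)\big)\ \ge\ 2\sum_{i=1}^s(f_i-p_1)^2 .
\]
So $f_i\ge p$ for all but at most $g=\lfloor\log(4/\alpha)/(2(p_1-p)^2)\rfloor$ values of $i$, and $g$ does not depend on $s$.

The $f_i$ are independent, because they are computed from different samples. Each has mean at most $p_0$, whatever the dependence between coordinates. By Markov's inequality and a union bound, for $s\ge g$,
\[
P(J\text{ passes})\le\binom sg\Big(\frac{p_0}{p}\Big)^{s-g}=o(e^{-D's}).\qedhere
\]
\end{proof}

\end{document}
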